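\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{result}[1]{\par\medskip\noindent\textbf{#1:} \itshape}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\overline{B}}
\newcommand{\eps}{\varepsilon}
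\newcommand{\slope}[1]{|\mathrm{d}#1|}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sign}{sign}

\title{Label flows: A variational characterization of\\ gradual domain adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gradual domain adaptation, a classifier is carried from a labeled source to an unlabeled target through unlabeled domains that move slowly in the $\infty$-Wasserstein distance. Existing theory gives sufficient conditions for particular algorithms, and it has remained open to characterize when the task can be solved. We determine, for each individual instance, the smallest target error that can be guaranteed from gradualness alone. By reading a gradual shift as a superposition of adversarial attack paths, we show that this minimax error equals the infimum of an explicit convex functional of the observable distributions. We deduce that adversarial robustness is necessary as well as sufficient for adaptation. If the unlabeled data move strictly below the speed limit, the minimax error is comparable to the least sum of source error and space-time total variation of a classifier, with constants independent of the dimension, the horizon and the number of classes. Finally, we give a polynomial-time learner that attains the minimax error of every instance as the sample size grows, and that certifies its own error without any target labels.
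\end{abstract}

\tableofcontents

\section{Introduction}

We study gradual domain adaptation in the sense of Kumar, Ma and Liang \cite{KML}. A learner receives labeled examples from a source distribution $P_0$ on $\X\times\Y$ and unlabeled examples from distributions $P_1,\dots,P_N$, and has to classify data from $P_N$. Source and target may have disjoint supports. They are linked by the assumption that consecutive domains are close in the label-preserving $\infty$-Wasserstein distance
\begin{equation}\label{eq:D}
D(P,Q):=\inf_{\pi\in\Gamma(P,Q)}\pi\text{-}\esssup c,\qquad
c((x,y),(x',y')):=\begin{cases}\|x-x'\|&\text{if }y=y',\\+\infty&\text{otherwise,}\end{cases}
\end{equation}
where $\Gamma(P,Q)$ is the set of couplings.

The known guarantees are upper bounds for specific methods. If every domain has a linear classifier with small margin loss, gradual self-training satisfies a bound that is exponential in $N$ \cite{KML}. The analysis in \cite{WLZ,HWLZ} avoids this factor, but contains an additive term proportional to the total length of the shift, as does the recent bound in \cite{Huang}. Saberi et al.\ \cite{Saberi} use distributionally robust optimization over a known family of distributions, and bound the error by iterating a one-step compatibility function. They point out that a comprehensive theoretical characterization of the problem is lacking. Their bounds, too, are sufficient conditions. None of these results decides whether a given shift can be followed, or whether a condition of margin type is needed at all.

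The question can be made precise as follows. Even with unlimited data, the learner sees only $P_0$ and the input marginals of the later domains. In general many gradual shifts agree with these observations, so the smallest error that can be guaranteed is
\begin{equation}\label{eq:minmax}\tag{MinMax}
\M=\inf_{\text{classifiers }h}\ \ \sup_{\text{compatible shifts}}\ \ \text{target error of }h .
\end{equation}
This number depends on the instance, and it plays the role that the Bayes risk plays in supervised learning. We ask what its value is, when it is small, and whether it can be attained from samples.

Our approach comes from the work of Weigand, Roith and Burger \cite{WRB} on adversarial attacks. They identify the small-step limit of iterated fast gradient sign attacks with $\infty$-curves of maximal slope. These are paths of speed at most one along which a loss $\phi$ changes at the largest possible rate $\|\nabla\phi\|_*$. They also show that a distributional attack in the distance \eqref{eq:D} is a superposition of such paths. Domain adaptation is not considered there, but a gradual shift is a curve of bounded speed in the same distance. We therefore treat it as a distributional attack \emph{whose unlabeled trace is observed}.

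Suppose that the shift takes place on a time interval $[0,T]$ at speed at most one, with input marginals $\mu_t$, and assign a potential $\phi^y(t,x)$ to each class. Along the path of any example, whatever its hidden label and velocity, the potential of its class grows at a rate of at most
\begin{equation}\label{eq:H}
H_\phi(t,x):=\max_{y\in\Y}\big\{\partial_t\phi^y(t,x)+\|\nabla\phi^y(t,x)\|_*\big\}.
\end{equation}
Integrating $H_\phi$ against $\mu_t$ requires no labels. This gives a family of observable upper bounds on the target error, and we prove that their infimum is exactly $\M$.

Several ingredients have a history in other settings. The duality between continuity equations and Hamilton--Jacobi inequalities is classical in optimal transport \cite{BB}. For several phases with a prescribed total density it goes back to Brenier \cite{Brenier}, and $H_\phi$ corresponds to the pressure in his model. Identities between a minimax risk and a maximal Bayes risk are the subject of \cite{GD}, and convex duality is used for minimax prediction with unlabeled data in \cite{BF}. For adversarial risk, where no intermediate marginals are observed, transport duals were obtained in \cite{PJ,GJK} and the connection to total variation in \cite{BGM}. Robustness penalties on unlabeled data and minimum cuts are established tools of semi-supervised learning \cite{VAT,Wei,BC}. To our knowledge, the exact value of \eqref{eq:minmax}, the necessity of robustness, and a learner that attains $\M$ on every instance are new.

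\subsection{Setup}

Let $\X=\R^d$ carry an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Closed balls are denoted by $\B_r(x)$, with $\B_r=\B_r(0)$. The label set is $\Y=\{1,\dots,k\}$. For $k=2$ we write $\Y=\{+,-\}$ and identify the labels with $\pm1$. The $\infty$-Wasserstein distance on $\X$ is denoted by $W_\infty$ and may be infinite. We do not assume bounded supports.

A classifier is a Borel map $h$ from $\X$ to the probability simplex $\Delta\subset\R^k$. It predicts $y$ with probability $h^y(x)$. Its risk and the Bayes risk are
\[
R(h,P):=\int\big(1-h^y(x)\big)\,dP(x,y),\qquad R^*(P):=\inf_hR(h,P).
\]
We write $C^1_b$ for the bounded functions on $[0,T]\times\X$ with bounded continuous first derivatives, and $\F:=(C^1_b)^k$. The symbol $\nabla$ refers to the variable $x$, and
\[
\slope{f}:=|\partial_tf|+\|\nabla f\|_* .
\]

\paragraph{Instances} We first work in continuous time, and return to finitely many domains in Section~\ref{sec:discrete}. Time is scaled so that the speed limit is one.

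\begin{definition}
An \emph{instance} consists of a distribution $P_0$ on $\X\times\Y$ and a curve $(\mu_t)_{t\in[0,T]}$ of distributions on $\X$, such that $\mu_0$ is the input marginal of $P_0$ and $W_\infty(\mu_s,\mu_t)\le|t-s|$. A curve $(P_t)_{t\in[0,T]}$ starting at $P_0$ is \emph{admissible} if $P_t$ has input marginal $\mu_t$ and $D(P_s,P_t)\le|t-s|$ for all $s,t$. The \emph{minimax risk} of the instance is
\[
\M:=\inf_h\ \sup_{(P_t)\text{ admissible}}R(h,P_T).
\]
\end{definition}

We denote by $\bar\mu$ the measure $d\mu_t(x)\,dt$ on $[0,T]\times\X$.

\paragraph{Superposition principle} We use the following two known results. The first is the case $p=\infty$ of \cite[Thm.~3.1]{Lisini}, see also \cite[Sec.~4]{WRB}. The second is contained in \cite[Lem.~8.1.2, Thm.~8.2.1]{AGS}.

\begin{theorem}\label{thm:super}
Let $(\nu_t)_{t\in[0,T]}$ be a Borel family of probability measures on $\X$.
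\begin{enumerate}
\item[(i)] If $W_\infty(\nu_s,\nu_t)\le\theta|t-s|$ for all $s,t$, there is a random $\theta$-Lipschitz path $X$ with $X_t\sim\nu_t$ for all $t$.
\item[(ii)] If $\partial_t\nu_t+\operatorname{div}(b\,\nu_t)=0$ holds in distributions for a bounded Borel vector field $b$, there is a random absolutely continuous path $X$ with $X_t\sim\nu_t$ for a.e.\ $t$, such that almost surely $\dot X_t=b(t,X_t)$ for a.e.\ $t$.
\end{enumerate}
\end{theorem}

A \emph{label flow} is a random pair $(X,Y)$ of a $1$-Lipschitz path and a label, with $(X_0,Y)\sim P_0$ and $X_t\sim\mu_t$ for all $t$. The laws of $(X_t,Y)$ form an admissible curve. Conversely, along an admissible curve the class proportions are constant and the class conditionals are $1$-Lipschitz in $W_\infty$. Applying (i) to each class shows that every admissible curve comes from a label flow. Label flows always exist: apply (i) to $(\mu_t)$ and draw $Y$ from $P_0(\,\cdot\mid X_0)$.

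\paragraph{Terminal cost} To turn potentials into a prediction we use the function
\[
\Psi(a):=\min_{p\in\Delta}\max_{y\in\Y}\,(1-p_y-a_y),\qquad a\in\R^k,
\]
which also underlies the surrogate loss of \cite{Fathony}. It is convex and $1$-Lipschitz in the maximum norm, and $\Psi(a-s\mathbf 1)=\Psi(a)+s$. Let $c$ solve $\sum_y(1-a_y-c)^+=1$ and put $p(a)_y:=(1-a_y-c)^+$. Then $\max_y(1-p(a)_y-a_y)=c$. No other $p\in\Delta$ does better, because $p_y\le p(a)_y$ for some $y$ in the support of $p(a)$. Hence $p(a)$ is a minimizer. It is the Euclidean projection of $-a$ onto $\Delta$, so it is continuous in $a$. Averaging over a nonempty set $S\subset\Y$ gives
\begin{equation}\label{eq:Psi}
\Psi(a)=\max_{\emptyset\ne S\subset\Y}\Big\{1-\frac1{|S|}-\frac1{|S|}\sum_{y\in S}a_y\Big\},
\end{equation}
where the maximum is attained at the support of $p(a)$.

\subsection{Main results}

To a potential $\phi\in\F$ we associate the classifier $h_\phi(x):=p(\phi(T,x))$ and the convex functional
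\begin{equation}\label{eq:J}\tag{Action}
J(\phi):=\int\phi^y(0,x)\,dP_0(x,y)+\int H_\phi\,d\bar\mu+\int\Psi(\phi(T,x))\,d\mu_T(x).
\end{equation}
Labels enter only through the source term. Our first result is Theorem~\ref{thm:exact}.

\begin{result}{Exact formula}
For every instance, $\M=\inf_{\phi\in\F}J(\phi)$. The target risk of $h_\phi$ is at most $J(\phi)$ under every admissible curve, and there is an admissible curve under which no classifier has target risk below $\M$.
\end{result}

Next we identify the instances with small $\M$. For a time-dependent classifier $h\in\F$ with values in $\Delta$, let
\begin{equation}\label{eq:V}\tag{TV}
V(h):=R(h(0,\cdot),P_0)+\int\max_y\slope{h^y}\,d\bar\mu,\qquad \V:=\inf_hV(h).
\end{equation}
The spatial part of the integral is the rate at which an attack can change the predictions, as in \cite[Sec.~4.3]{WRB}. The temporal part measures how much the classifier changes on the data. Theorem~\ref{thm:tv} gives the following.

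\begin{result}{Necessity of robustness}
If $W_\infty(\mu_s,\mu_t)\le\theta|t-s|$ with $\theta<1$, then
\[
\M\le\V\le\frac{C}{1-\theta}\,\M,
\]
with $C=2$ for two classes and $C=8$ for any number of classes.
\end{result}

Thus labels can be tracked if and only if an accurate source classifier can be continued in a robust and slowly varying way. The dependence on $\theta$ is optimal. For finitely many domains with step size $\rho$, Theorems~\ref{thm:discrete} and~\ref{thm:chain} give the corresponding statements.

\begin{result}{Finitely many domains}
The exact formula remains valid with maxima over balls in place of gradients. For two classes, if error $\eps$ can be guaranteed against steps of size $3\rho$, then there are chains of deterministic classifiers whose total adversarial inconsistency at radius $\rho$ is arbitrarily close to $2\eps$ or smaller. The factor $3$ cannot be reduced.
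\end{result}

Since $J$ is the expectation of a convex loss, it can be minimized from samples. This is Theorem~\ref{thm:sgd}.

\begin{result}{Universal learning}
A polynomial-time stochastic gradient method has worst-case expected target risk converging to $\M$ on every instance. It also returns an upper confidence bound on its target risk, which is valid for every sample size and converges to $\M$.
\end{result}

\subsection{Outline}

Section~\ref{sec:exact} proves the exact formula. Section~\ref{sec:tv} compares it with total variation and treats examples. Section~\ref{sec:discrete} covers finitely many domains, and Section~\ref{sec:learning} contains the learning algorithms. Two auxiliary statements are collected in the appendix.

\section{The minimax risk}\label{sec:exact}

\subsection{A dissipation inequality without labels}

We begin with the upper bound. It is a time-dependent version of the upper gradient inequality for potential energies in \cite[Sec.~4.3]{WRB}.

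\begin{lemma}\label{lem:diss}
Let $(X,Y)$ be a label flow with $(X_T,Y)\sim P_T$, let $\phi\in\F$, and put
\[
\delta_t:=\|\nabla\phi^Y(t,X_t)\|_*-\langle\nabla\phi^Y(t,X_t),\dot X_t\rangle\ge0 .
\]
Then $R(h_\phi,P_T)+\E\int_0^T\delta_t\,dt\le J(\phi)$.
\end{lemma}

\begin{proof}
The map $t\mapsto\phi^Y(t,X_t)$ is Lipschitz. By the chain rule its derivative is at most $H_\phi(t,X_t)-\delta_t$ almost everywhere. The definitions of $\Psi$ and $h_\phi$ therefore give
\begin{align*}
1-h_\phi^Y(X_T)&\le\phi^Y(T,X_T)+\Psi(\phi(T,X_T))\\
&\le\phi^Y(0,X_0)+\int_0^T\big(H_\phi(t,X_t)-\delta_t\big)\,dt+\Psi(\phi(T,X_T)).
\end{align*}
It remains to take expectations and use $X_t\sim\mu_t$.
\end{proof}

\begin{remark}
For a fixed classifier $h$, the ball maximum $\phi^y(t,x)=\sup_{\B_{T-t}(x)}(1-h^y)$ formally solves $\partial_t\phi^y+\|\nabla\phi^y\|_*=0$. For this choice, $J$ reduces to the adversarial training objective on the source with budget $T$. Unlabeled data help because the equation can be violated at little cost where $\mu_t$ has little mass. This interpretation is not used in the proofs.
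\end{remark}

\subsection{Least favorable shifts}

For the converse, we let an adversary assign a label and a velocity to each point of space-time, with no consistency between different times. Minimizing over $\phi$ then forces conservation of mass for every class, and the superposition principle assembles these assignments into paths with constant labels. Let $Z:=[0,T]\times\X\times\B_1$.

\begin{lemma}\label{lem:paths}
Let $\lambda$ be a finite nonnegative measure on $Z$ and let $\nu,\nu'$ be finite nonnegative measures on $\X$, such that
\begin{equation}\label{eq:CE}
\int\big(\partial_tf+\langle\nabla f,v\rangle\big)\,d\lambda(t,x,v)=\int f(T,\cdot)\,d\nu'-\int f(0,\cdot)\,d\nu\qquad\text{for all }f\in C_b^1 .
\end{equation}
Put $m:=\nu(\X)$. Then there is a random $1$-Lipschitz path $X$ whose laws $\nu_t$ satisfy $m\nu_0=\nu$ and $m\nu_T=\nu'$, and such that $m\,d\nu_t\,dt$ is the $(t,x)$-marginal of $\lambda$.
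\end{lemma}

\begin{proof}
Testing with $f=1$ gives $\nu'(\X)=m$. Testing with functions of $t$ alone shows that the time marginal of $\lambda$ is $m\,dt$. If $m=0$, any path will do. Otherwise we disintegrate $d\lambda=m\,d\lambda_{t,x}(v)\,d\tilde\nu_t(x)\,dt$ and put
\[
b(t,x):=\int v\,d\lambda_{t,x}(v)\in\B_1 .
\]
By \eqref{eq:CE}, the pair $(\tilde\nu,b)$ solves the continuity equation. Theorem~\ref{thm:super}(ii) gives a random integral curve $X$ of $b$ with $X_t\sim\tilde\nu_t$ for a.e.\ $t$, and this curve is $1$-Lipschitz. By the chain rule, the left side of \eqref{eq:CE} equals $m\,\E[f(T,X_T)-f(0,X_0)]$. The choices $f=t\,g(x)$ and $f=(T-t)\,g(x)$ identify the laws of the endpoints.
\end{proof}

\begin{theorem}[Exact formula]\label{thm:exact}
For every instance,
\[
\M=\inf_{\phi\in\F}J(\phi)=\max_{(P_t)\text{ admissible}}R^*(P_T).
\]
\end{theorem}

\begin{proof}
By the definition of $\M$ and Lemma~\ref{lem:diss}, every admissible curve satisfies
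\[
0\le R^*(P_T)\le\M\le\inf J .
\]
It suffices to find one with $R^*(P_T)=\inf J$.

\medskip\noindent\textbf{Step 1: A saddle point problem.}
Let $\mathcal K$ be the set of pairs $(\lambda,Q)$, where $\lambda$ is a nonnegative measure on $Z\times\Y$ with $(t,x)$-marginal $\bar\mu$, and $Q$ is a distribution on $\X\times\Y$ with input marginal $\mu_T$. This set is convex and narrowly closed. It is tight, because the marginals are fixed and $\B_1\times\Y$ is compact. By Prokhorov's theorem it is compact. For $\phi\in\F$ and continuous $h:\X\to\Delta$, put
\begin{align*}
\Lambda(\phi,h;\lambda,Q):={}&\int\phi^y(0,x)\,dP_0+\int\big(\partial_t\phi^y+\langle\nabla\phi^y,v\rangle\big)\,d\lambda\\
&+\int\big(1-h^y(x)-\phi^y(T,x)\big)\,dQ .
\end{align*}
This function is affine in $(\phi,h)$. It is affine and narrowly continuous in $(\lambda,Q)$, since the integrands are bounded and continuous. Choosing the maximizing labels and velocities by a measurable selection gives
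\[
\max_{\mathcal K}\Lambda=\int\phi^y(0,x)\,dP_0+\int H_\phi\,d\bar\mu+\int\max_y\big(1-h^y(x)-\phi^y(T,x)\big)\,d\mu_T .
\]
The right side is at least $J(\phi)$, with equality for the continuous classifier $h_\phi$. By Theorem~\ref{thm:fan} there is $(\lambda,Q)\in\mathcal K$ such that
\begin{equation}\label{eq:saddle}
\inf_{\phi,h}\Lambda(\phi,h;\lambda,Q)=\inf J\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 2: Conservation of each class.}
The function in \eqref{eq:saddle} is the sum of $R(h,Q)$ and a linear functional of $\phi$. As it is bounded below, the linear functional vanishes. Hence, for every $y$, equation \eqref{eq:CE} holds for the restrictions of $\lambda$, $P_0$ and $Q$ to the label $y$. Continuous $\Delta$-valued maps are dense in $L^1(\mu_T;\Delta)$, so \eqref{eq:saddle} also yields $R^*(Q)=\inf J$.

\medskip\noindent\textbf{Step 3: Superposition.}
Let $X^y$ be the random path that Lemma~\ref{lem:paths} provides for the label $y$. Draw $Y$ from the label marginal of $P_0$, independently of these paths, and set $X:=X^Y$. Then $(X_0,Y)\sim P_0$ and $(X_T,Y)\sim Q$. Since $\lambda$ has $(t,x)$-marginal $\bar\mu$, we have $X_t\sim\mu_t$ for a.e.\ $t$. Both curves of laws are narrowly continuous, so this holds for all $t$. Thus $(X,Y)$ is a label flow that ends in $Q$.
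\end{proof}

We call a maximizing curve \emph{least favorable}. The observed data have the same law under all admissible curves. Hence no learner, whatever its sample size or running time, can exclude a least favorable curve and guarantee a risk below $\M$. The next statement relates these curves to gradient attacks.

\begin{corollary}
Let $(X,Y)$ be a label flow of a least favorable curve. For every $\phi\in\F$ we have $\E\int_0^T\delta_t\,dt\le J(\phi)-\M$. In particular, if $J$ has a minimizer $\phi\in\F$, then almost surely
\[
\dot X_t\in\argmax_{v\in\B_1}\langle\nabla\phi^Y(t,X_t),v\rangle\qquad\text{for a.e. }t .
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:diss} and use $R(h_\phi,P_T)\ge R^*(P_T)=\M$.
\end{proof}

This is the differential inclusion of \cite[Sec.~3.2]{WRB}, for the time-dependent energy $-\phi^Y$.

\section{Relation to adversarial robustness}\label{sec:tv}

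\subsection{Characterization by total variation}

Let $h\in\F$ take values in $\Delta$, and put $\phi^y=1-h^y$. Then $\Psi(\phi)=0$, $h_\phi=h(T,\cdot)$ and $J(\phi)\le V(h)$. Applying Lemma~\ref{lem:diss} on $[0,t]$ gives
\begin{equation}\label{eq:alltimes}
R(h(t,\cdot),P_t)\le V(h)\qquad\text{for all }t\in[0,T]\text{ and all admissible curves.}
\end{equation}
In particular, $\M\le\V$. For a converse we need the following condition.

\begin{assumption}[Speed gap]\label{ass:gap}
There is $\theta\in[0,1)$ with $W_\infty(\mu_s,\mu_t)\le\theta|t-s|$ for all $s,t$.
\end{assumption}

The condition involves only the unlabeled marginals. Admissible curves may still move at speed one.

\begin{theorem}[Necessity of robustness]\label{thm:tv}
Under Assumption~\ref{ass:gap} we have $\M\le\V\le\frac{C}{1-\theta}\M$, where $C=2$ if $k=2$ and $C=8$ in general.
\end{theorem}

\begin{proof}
Only the second inequality remains to be shown. We first take $k=2$.

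\medskip\noindent\textbf{Step 1: Eliminating the common part of the potentials.}
Fix $\phi\in\F$ and write $\phi^y=\frac12(\psi-yg)$, where $\psi=\phi^++\phi^-$ and $g=\phi^--\phi^+$. By \eqref{eq:Psi},
\[
2\Psi(\phi)=\max\{1,|g|\}-\psi .
\]
By Theorem~\ref{thm:super}(i) there is a label flow $(X,Y)$ with $\theta$-Lipschitz paths. For $f\in C^1_b$ we abbreviate $f_t=f(t,X_t)$ and $\dot f=\frac{d}{dt}f_t$, and we evaluate all derivatives at $(t,X_t)$. Then $|\dot f-\partial_tf|\le\theta\|\nabla f\|_*$, and therefore
\[
H_\phi\ge\dot\phi^y+(1-\theta)\|\nabla\phi^y\|_*\qquad\text{for }y=\pm .
\]
Taking the larger of the two values $\dot\phi^y$ gives $2H_\phi\ge\dot\psi+|\dot g|$. Adding the two inequalities gives $2H_\phi\ge\dot\psi+(1-\theta)\|\nabla g\|_*$. With
\[
\sigma(f):=\max\{|\dot f|,(1-\theta)\|\nabla f\|_*\}
\]
we thus have $2H_\phi\ge\dot\psi+\sigma(g)$. After integration along the path, the terms containing $\psi$ cancel, and
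\begin{equation}\label{eq:nopsi}
2J(\phi)\ge\E\Big[-Yg_0+\int_0^T\sigma(g)\,dt+\max\{1,|g_T|\}\Big].
\end{equation}

\medskip\noindent\textbf{Step 2: Truncation.}
Let $\chi:\R\to[-1,1]$ be a mollification of the projection onto $[-1,1]$ that differs from it by at most $\eps$. It satisfies $0\le\chi'\le1$. Put $u:=\chi(g)$ and $w:=g-u$. Then
\[
\sigma(g)=\chi'(g)\,\sigma(g)+(1-\chi'(g))\,\sigma(g)\ge\sigma(u)+|\dot w| .
\]
Moreover,
\[
-Yw_0+\int_0^T|\dot w|\,dt\ge-|w_T|\ge1-\max\{1,|g_T|\}-\eps .
\]
Inserting both estimates into \eqref{eq:nopsi} yields
\[
2J(\phi)+\eps\ge\E\Big[1-Yu_0+\int_0^T\sigma(u)\,dt\Big].
\]
We also have $1-Yu_0\ge0$ and
\[
\slope u\le|\dot u|+(1+\theta)\|\nabla u\|_*\le\frac2{1-\theta}\,\sigma(u).
\]
Hence the classifier $h^\pm:=\frac12(1\pm u)$ satisfies
\[
V(h)=\frac12\,\E\Big[1-Yu_0+\int_0^T\slope u\,dt\Big]\le\frac{2J(\phi)+\eps}{1-\theta}.
\]
Letting $\eps\to0$ and applying Theorem~\ref{thm:exact} proves the claim for $k=2$.

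\medskip\noindent\textbf{Step 3: More than two classes.}
We use an output code in the spirit of \cite{DB}. For $s\in\{\pm1\}^k$, consider the binary instance in which the label $y$ is replaced by $s_y$. Its minimax risk is at most $\M$. Indeed, given a binary label flow $(X,W)$, draw $Y$ from the conditional law under $P_0$ given $X_0$ and $s_Y=W$. Then $(X,Y)$ is a label flow of the original instance, and every correct prediction of $Y$ gives a correct prediction of $W$.

By the binary case there are $u_s\in C_b^1$ with values in $[-1,1]$ such that
\begin{equation}\label{eq:us}
\int\big(1-s_yu_s(0,x)\big)\,dP_0+\int\slope{u_s}\,d\bar\mu\le\frac{4\M}{1-\theta}+\eps .
\end{equation}
Put $r^y:=2^{-k}\sum_ss_yu_s$. For $y\ne z$ we have $r^y+r^z\le2^{-k}\sum_s|s_y+s_z|=1$. So at each point at most one label satisfies $r^y>\frac12$.

Choose a $C^1$ function $\beta:\R\to[0,1]$ with $\beta=0$ on $(-\infty,\frac12]$, $\beta(1)=1$ and $0\le\beta'\le2+\eps$. Define
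\[
h^y:=\beta(r^y)\quad\text{for }y\ge2,\qquad h^1:=1-\sum_{y\ge2}h^y .
\]
At each point, $\beta(r^y)$ and $\beta'(r^y)$ vanish for all but at most one $y$. Hence $h$ takes values in $\Delta$, $h^1\ge\beta(r^1)$, and for every $y$
\[
1-h^y\le(2+\eps)(1-r^y),\qquad\slope{h^y}\le(2+\eps)\,2^{-k}\sum_s\slope{u_s}.
\]
Averaging \eqref{eq:us} over $s$ gives $V(h)\le(2+\eps)\big(\frac{4\M}{1-\theta}+\eps\big)$, and we let $\eps\to0$.
\end{proof}

\subsection{Examples}

All examples have two classes. The first shows that Assumption~\ref{ass:gap} is needed, and that the binary constant is optimal up to a factor of two for every $\theta$.

\begin{example}[Translation]
Let $d=1$ and $T\le1$. Let $\mu_t$ be uniform on $[-1,1]+\theta t$ with $\theta\in[0,1]$, and let the source label be the sign of $x$. Under any label flow, all negative examples end to the left of $T$. The total mass there is $\frac12+\frac12(1-\theta)T$. The threshold classifier at $T$ therefore shows that $\M\le\frac12(1-\theta)T$.

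On the other hand, apply \eqref{eq:alltimes} to the rigid translation of $P_0$. It shows that $h^+(t,\cdot)$ oscillates by at least $1-2V(h)$ on the support of $\mu_t$. Hence $V(h)\ge\frac T2(1-2V(h))$, which gives $\V\ge T/(2+2T)$. Letting $T\to0$ shows that Theorem~\ref{thm:tv} fails for every $C<1$. For $\theta=1$ we have $\M=0<\V$.
\end{example}

\begin{example}[No error growth without a margin]
Let $F\in C^1_b$ satisfy
\[
\mu_0(F(0,\cdot)=0)=0,\qquad\liminf_{s\to0}s^{-1}\bar\mu(|F|\le s)=0 .
\]
This allows densities that are positive off the moving boundary $\{F=0\}$. Let $\chi$ be a nondecreasing $C^1$ function that equals the sign outside $[-1,1]$. Testing $V$ with $h^\pm=\frac12(1\pm\chi(F/s))$ gives
\[
\M\le P_0\big(y\ne\sign F(0,x)\big),
\]
however long the shift is.
\end{example}

Theorem~\ref{thm:tv} also turns isoperimetric estimates into lower bounds for all algorithms.

\begin{example}[Gaussian mixtures]\label{ex:gauss}
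Take the Euclidean norm. Let $P_t$ have balanced classes with conditionals $\mathcal N(\pm m_t,I)$, where $m$ is $C^1$, $\|m_t\|\ge1$ and $\|\dot m_t\|\le\theta<1$. Write $\gamma$ and $\Phi$ for the standard normal density and distribution function, and put
\[
I_T:=\Phi(-\|m_0\|)+\int_0^T\gamma(\|m_t\|)\,dt .
\]
We claim that, in every dimension,
\[
\frac{1-\theta}{8}\min\{1,I_T\}\le\M\le2I_T .
\]
Let $a=\|m_t\|$ and $e_t=m_t/a$. Under $\mu_t$, the coordinate $z=\langle x,e_t\rangle$ has density $\varrho(z)=\frac12(\gamma(z-a)+\gamma(z+a))$. The variable $\langle x,\dot e_t\rangle$ is an independent centered Gaussian of variance at most one.

For the upper bound, test $V$ with $h^\pm=\frac12(1\pm\zeta\,\chi(z/s))$, where $\chi$ is as in the previous example and $\zeta$ is a spatial cutoff. Remove the cutoff by dominated convergence and let $s\to0$. The source error tends to $\Phi(-\|m_0\|)$. The spatial and the temporal derivative each contribute at most $\varrho(0)=\gamma(a)$ per unit of time.

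For the lower bound, suppose that $V(h)\le\frac14$, and put $G(z):=\Phi(z+a)-\Phi(z-a)$. We have
\[
G(z)\le e^{a|z|-z^2/2}\le\frac{2\varrho(z)}{\gamma(a)} .
\]
The first inequality is trivial for $|z|\le2a$, and follows from $G(z)\le e^{-(|z|-a)^2/2}$ otherwise. By \eqref{eq:alltimes} and integration by parts in $z$,
\[
\frac12\le\int h^+(t,\cdot)\,d\big(\mathcal N(m_t,I)-\mathcal N(-m_t,I)\big)=\int\partial_zh^+\,\frac{G(z)}{\varrho(z)}\,d\mu_t\le\frac2{\gamma(a)}\int\|\nabla h^+\|\,d\mu_t .
\]
Since $R^*(P_0)=\Phi(-\|m_0\|)$, we obtain $V(h)\ge I_T/4$. Thus $\V\ge\frac14\min\{1,I_T\}$, and Theorem~\ref{thm:tv} gives the claim.

The Gaussian guarantees in \cite{KML,Saberi} have no such error growth. They rely on the additional assumption that the classes remain Gaussian, which cannot be checked from the observed data.
\end{example}

The last example shows that $\M$ is not determined, even up to a constant, by a criterion that examines the domains one at a time.

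\begin{example}[The order of the domains matters]
Let $d=1$ and $\ell\in\mathbb N$. The positive class has mass $\frac1{2\ell}$ at $1$ and mass $\frac12-\frac1{2\ell}$ at $2$. The negative class is its mirror image. In loop $A$, the two small atoms travel to $0$ and back. In loop $B$, they travel to $\pm2$ and back. Both loops run at speed $\frac12$. The concatenations $B^\ell A^\ell$ and $(AB)^\ell$ visit the same domains for the same durations.

The paths of a label flow are continuous and stay in the support of $\mu_t$. For $B^\ell A^\ell$, a path that ends at $\pm2$ has therefore never changed sign. Predicting the sign at $\pm2$ and guessing at $\pm1$ gives $\M\le\frac1{2\ell}$.

For $(AB)^\ell$, divide each class into $\ell$ groups of equal mass. In the $i$th loop $A$, let the $i$th groups visit the origin, and let each example leave it in the direction of a fair coin. If $i<\ell$, exchange them for the next groups in the following loop $B$. At the end, position and label are independent, so $\M=\frac12$.
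\end{example}

\section{Finitely many domains}\label{sec:discrete}

We now consider the model of \cite{KML} without its margin assumption. An instance consists of $P_0$ and marginals $\mu_0,\dots,\mu_N$, with $N\ge1$ and $W_\infty(\mu_j,\mu_{j+1})\le\rho$. For $r\ge\rho$, a sequence $(P_j)$ with this source and these marginals is \emph{$r$-admissible} if $D(P_j,P_{j+1})\le r$ for all $j$. We write $\M_r$ for the resulting minimax risk. By gluing optimal couplings, every $r$-admissible sequence consists of the laws of $(X_j,Y)$ for a random sequence with $\|X_{j+1}-X_j\|\le r$.

\subsection{The exact formula}

For bounded continuous $\phi_0,\dots,\phi_N:\X\to\R^k$, put
\begin{gather*}
H_j(x):=\max_y\max_{v\in\B_r}\big\{\phi^y_{j+1}(x+v)-\phi_j^y(x)\big\},\\
J_r(\phi):=\int\phi^y_0(x)\,dP_0+\sum_{j=0}^{N-1}\int H_j\,d\mu_j+\int\Psi(\phi_N)\,d\mu_N .
\end{gather*}

\begin{theorem}\label{thm:discrete}
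We have $\M_r=\inf_\phi J_r(\phi)=\max R^*(P_N)$, where the maximum runs over $r$-admissible sequences.
\end{theorem}

\begin{proof}
Along an $r$-admissible sequence, $\phi^Y_{j+1}(X_{j+1})-\phi^Y_j(X_j)\le H_j(X_j)$. Summing as in Lemma~\ref{lem:diss} gives $R^*(P_N)\le\M_r\le\inf J_r$.

For the converse, repeat Steps 1 and 2 of the proof of Theorem~\ref{thm:exact}. Replace $\lambda$ by distributions $\lambda_0,\dots,\lambda_{N-1}$ on $\X\times\B_r\times\Y$ with first marginals $\mu_0,\dots,\mu_{N-1}$, and replace the middle term of $\Lambda$ by
\[
\sum_{j=0}^{N-1}\int\big(\phi_{j+1}^y(x+v)-\phi_j^y(x)\big)\,d\lambda_j .
\]
We obtain $(\lambda_j)$ and $Q$ such that $R^*(Q)=\inf J_r$ and the part that is linear in $\phi$ vanishes. Varying $\phi_0$ shows that $(x,y)$ has law $P_0$ under $\lambda_0$. Varying $\phi_j$ shows that the law of $(x+v,y)$ under $\lambda_{j-1}$ is the law of $(x,y)$ under $\lambda_j$ if $j<N$, and is $Q$ if $j=N$. These laws form an $r$-admissible sequence ending in $Q$.
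\end{proof}

\begin{corollary}[Continuum limit]
Observe a continuous-time instance at the times $t_j=jT/N$, and let $\M^N$ be the discrete minimax risk with $r=\rho=T/N$. Then $\M^N\ge\M$ and $\M^N\to\M$ as $N\to\infty$.
\end{corollary}

\begin{proof}
Admissible curves restrict to admissible sequences, so $\M^N\ge\M$. Let $\phi\in\F$ have compact support and put $\phi_j=\phi(t_j,\cdot)$. Its derivatives are uniformly continuous, so $H_j(x)=\rho\,(H_\phi(t_j,x)+o(1))$ uniformly in $j$ and $x$. The map $t\mapsto\int H_\phi(t,\cdot)\,d\mu_t$ is continuous, and hence $J_\rho(\phi)\to J(\phi)$. Lemma~\ref{lem:dense} and Theorem~\ref{thm:exact} give $\limsup_N\M^N\le\M$.
\end{proof}

\subsection{Robust chains of classifiers}

Let $k=2$. For Borel maps $f_0,\dots,f_N:\X\to\{\pm\}$, we define the adversarial inconsistency
\begin{equation}\label{eq:chain}
V_\rho(f):=P_0\big(f_0(x)\ne y\big)+\sum_{j=0}^{N-1}\mu_j\big\{x: f_{j+1}(x')\ne f_j(x)\text{ for some }x'\in\B_\rho(x)\big\}
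\end{equation}
and put $\V_\rho:=\inf_fV_\rho(f)$. The sets in the sum are analytic, and thus universally measurable. The $j$th summand is the adversarial risk of $f_{j+1}$ on the pseudolabels of $f_j$. A margin assumption as in \cite{KML} is one way of making these terms small. The next theorem shows that some condition of this type is unavoidable.

\begin{theorem}\label{thm:chain}
For every binary instance, $\M_\rho\le\V_\rho\le2\M_{3\rho}$.
\end{theorem}

\begin{proof}
Let $(X_0,\dots,X_N,Y)$ represent a $\rho$-admissible sequence. If $f_N(X_N)\ne Y$, then $f_0(X_0)\ne Y$ or $f_{j+1}(X_{j+1})\ne f_j(X_j)$ for some $j$. This proves the first inequality. For the second, fix such a random sequence and potentials $\phi$, and let $H_j$ be defined with $r=3\rho$.

\medskip\noindent\textbf{Step 1: The classifiers.}
Put $\tilde\phi_0:=\phi_0$ and $\tilde\phi^y_j(x):=\max_{\B_{2\rho}(x)}\phi_j^y$ for $j\ge1$. Let $g_j:=\tilde\phi_j^--\tilde\phi_j^+$. Draw an independent threshold $U$ uniformly from $[-1,1]$, and set $f_j(x)=+$ if $g_j(x)>U$ and $f_j(x)=-$ otherwise.

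\medskip\noindent\textbf{Step 2: Monotonicity along a path.}
Define
\[
S_j:=\sum_{i<j}H_i(X_i),\qquad A_j^y:=\phi_j^y(X_j)-S_j,\qquad A^y_{-1}:=A^y_0 .
\]
If $x'\in\B_\rho(X_j)$, then $X_{j+1}\in\B_{2\rho}(x')\subset\B_{3\rho}(X_j)$. Therefore
\[
A^y_{j+1}\le\tilde\phi^y_{j+1}(x')-S_{j+1}\le A_j^y .
\]
In particular, $A^y_j$ is nonincreasing in $j$. The same estimate at the previous index gives $A_j^y\le\tilde\phi^y_j(X_j)-S_j\le A^y_{j-1}$, and this also holds for $j=0$. It follows that $g_j(X_j)$ and all values of $g_{j+1}$ on $\B_\rho(X_j)$ lie in the interval
\[
I_j:=\big[A^-_{j+1}-A^+_{j-1},\ A^-_{j-1}-A^+_{j+1}\big].
\]

\medskip\noindent\textbf{Step 3: Counting violations.}
The variable $c:=A_0^Y+\Psi(A_N)=\phi_0^Y(X_0)+S_N+\Psi(\phi_N(X_N))$ has expectation $J_{3\rho}(\phi)$. Condition on a path with $Y=+$; the other case is symmetric. The sequences
\[
a_j:=A_0^+-A_j^+,\qquad b_j:=\max\{0,\,1+A_0^+-A_j^-\},\qquad e_j:=a_j+b_j
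\]
are nonnegative and nondecreasing, with $e_{-1}=e_0=b_0$. For all $i,l$ we have
\[
\min\{1,A_i^--A_l^+\}=\min\{1,1-b_i+a_l\}.
\]
Hence $I_j\cap[-1,1]$ has length at most $e_{j+1}-e_{j-1}$.

The point $X_j$ belongs to the $j$th set in \eqref{eq:chain} only if $U\in I_j$. The event $f_0(X_0)\ne+$ has probability at most $b_0/2$. The expected number of violations along the path is therefore at most
\[
\frac{b_0}2+\frac12\sum_{j=0}^{N-1}(e_{j+1}-e_{j-1})\le e_N .
\]
Taking $S=\{+\}$ in \eqref{eq:Psi} gives $c\ge a_N\ge0$. Taking $S=\{+,-\}$ gives $2c\ge a_N+1+A_0^+-A_N^-$. Together these show that $e_N\le2c$.

Averaging over the path yields $\E_UV_\rho(f)\le2J_{3\rho}(\phi)$, and Theorem~\ref{thm:discrete} completes the proof.
\end{proof}

\begin{remark}
The radius $3\rho$ is optimal. Let $d=N=1$, let the source consist of two equal atoms at $0$ and $2\rho$ with opposite labels, and let $\mu_1$ be uniform on $\{\rho,3\rho\}$. For $\rho\le r<3\rho$, the mass at $3\rho$ must come from $2\rho$, so $\M_r=0$. But the point $\rho$ lies in the $\rho$-balls of both source atoms, so $\V_\rho\ge\frac12$.
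\end{remark}

\section{Learning from samples}\label{sec:learning}

\subsection{A stochastic gradient scheme}

We return to continuous time and any number of classes. Assumption~\ref{ass:gap} is not needed. An observation $\xi=(x^0,y,t,x,x^T)$ consists of a labeled example $(x^0,y)\sim P_0$, a time-stamped unlabeled example $(t,x)\sim\bar\mu/T$, and an unlabeled example $x^T\sim\mu_T$. Almost surely, no intermediate domain is sampled twice. The functional $J$ is the expectation of the convex loss
\[
\mathcal L(\phi;\xi):=\phi^y(0,x^0)+T\,H_\phi(t,x)+\Psi(\phi(T,x^T)).
\]

Let $\G$ be the reproducing kernel Hilbert space of $\kappa(z,z')=\exp(-|z-z'|_2^2/2)$ on $\R^{1+d}$. Its elements restrict to $C_b^1$. Evaluation at $z$ is represented by $\kappa(z,\cdot)$, which has norm one. The derivative at $z$ in direction $w$ is represented by $\partial_w\kappa(z,\cdot)$, which has norm $|w|_2$; see \cite[Sec.~4.3]{SC}. Hence $\mathcal L(\cdot;\xi)$ is Lipschitz on the Hilbert space $\G^k$ with constant
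\[
L:=2+T\max_{v\in\B_1}\sqrt{1+|v|_2^2}.
\]
For the Euclidean norm, $L=2+\sqrt2\,T$ does not depend on $d$ or $k$.

To compute a subgradient, let $y'$ be a maximizing label in $H_\phi(t,x)$, let $v$ maximize $\langle\nabla\phi^{y'}(t,x),\cdot\rangle$ over $\B_1$, and let $S$ be the support of $h_\phi(x^T)$. With the unit vectors $\mathbf e_y\in\R^k$, equation \eqref{eq:Psi} shows that
\[
g(\phi;\xi):=\mathbf e_y\,\kappa((0,x^0),\cdot)+T\,\mathbf e_{y'}\,\partial_{(1,v)}\kappa((t,x),\cdot)-\frac1{|S|}\sum_{s\in S}\mathbf e_s\,\kappa((T,x^T),\cdot)
\]
is a subgradient of norm at most $L$. For the $\ell^\infty$ norm one can take $v=\sign\nabla\phi^{y'}(t,x)$, which is the fast gradient sign direction of \cite{FGSM}.

\begin{definition}\label{def:sgd}
Given independent observations $\xi_1,\dots,\xi_{2n}$ and $\delta\in(0,1)$, put $\phi_1:=0$ and
\[
\phi_{i+1}:=\phi_i-\frac{g(\phi_i;\xi_i)}{L\sqrt n}\quad(1\le i\le n),\qquad\hat\phi:=\frac1n\sum_{i=1}^n\phi_i .
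\]
The learner returns the classifier $\hat h:=h_{\hat\phi}$ and the certificate
\[
\hat M:=\frac1n\sum_{i=n+1}^{2n}\mathcal L(\hat\phi;\xi_i)+L\|\hat\phi\|_{\G^k}\sqrt{\frac{2\log(1/\delta)}n}.
\]
\end{definition}

Each step adds three kernel functions. The scheme thus needs $O(n^2kd)$ arithmetic operations and kernel evaluations, and $O(nk)$ linear maximizations over $\B_1$.

\begin{theorem}[Universal learning]\label{thm:sgd}
Let $\bar R:=\sup R(\hat h,P_T)$, where the supremum runs over admissible curves. For every instance the following hold.
\begin{enumerate}
\item[(i)] For every $n$,
\[
\M\le\E\bar R\le\inf_{\phi\in\G^k}\Big\{J(\phi)+\frac{L\,(1+\|\phi\|_{\G^k}^2)}{2\sqrt n}\Big\}.
\]
\item[(ii)] For every $n$, we have $\bar R\le\hat M$ with probability at least $1-\delta$.
\item[(iii)] As $n\to\infty$, both $\bar R$ and $\hat M$ converge to $\M$ in $L^1$.
\end{enumerate}
\end{theorem}

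\begin{proof}
By Lemma~\ref{lem:diss}, $\M\le\bar R\le J(\hat\phi)$. For (i) we use the standard analysis of stochastic subgradient descent \cite{NJLS}. Expanding the square and using the subgradient inequality gives, for every $\phi\in\G^k$,
\begin{equation}\label{eq:sgd}
\E\|\phi_{i+1}-\phi\|_{\G^k}^2\le\E\|\phi_i-\phi\|_{\G^k}^2-\frac2{L\sqrt n}\big(\E J(\phi_i)-J(\phi)\big)+\frac1n .
\end{equation}
Summing over $i$ and using the convexity of $J$ bounds $\E J(\hat\phi)$ by the right side of (i).

We have $\mathcal L(0;\xi)=1-\frac1k$ for all $\xi$. So, given $\hat\phi$, the losses in the definition of $\hat M$ are independent, have mean $J(\hat\phi)$, and lie in an interval of length $2L\|\hat\phi\|_{\G^k}$. Hoeffding's inequality gives $J(\hat\phi)\le\hat M$ with probability at least $1-\delta$, which proves (ii).

By Lemma~\ref{lem:dense} and Theorem~\ref{thm:exact}, the right side of (i) tends to $\M$. Since $\M\le\bar R\le J(\hat\phi)$, both $\bar R$ and $J(\hat\phi)$ converge to $\M$ in $L^1$. Finally, use \eqref{eq:sgd} with $\phi=0$, together with $J\ge0$ and $J(0)\le1$. It gives $\E\|\phi_i\|_{\G^k}^2\le1+2\sqrt n/L$ for all $i\le n$, and hence the same bound for $\hat\phi$. Therefore
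\[
\E|\hat M-J(\hat\phi)|\le\frac{L\,\big(1+\sqrt{2\log(1/\delta)}\big)}{\sqrt n}\,\E\|\hat\phi\|_{\G^k}=O(n^{-1/4}),
\]
which completes the proof of (iii).
\end{proof}

\subsection{A uniform bound via minimum cuts}

The rate in Theorem~\ref{thm:sgd} depends on the instance. For finitely many domains, Theorem~\ref{thm:chain} gives a rate that is uniform over instances, at the price of constant factors in the risk and the radius.

Let $k=2$, and suppose that $n$ independent examples are drawn from each domain. Assume that all supports lie within distance $\rho/8$ of a known set $\mathcal C$ of $K$ points. Let $q:\X\to\mathcal C$ be a nearest point map and put $\rho':=5\rho/4$. For $f_0,\dots,f_N:\mathcal C\to\{\pm\}$, define
\[
W(f):=P_0\big(f_0(q(x))\ne y\big)+\sum_{j=0}^{N-1}\mu_j\big\{x:f_{j+1}(z)\ne f_j(q(x))\text{ for some }z\in\mathcal C\cap\B_{\rho'}(q(x))\big\}.
\]
Let $\hat f$ minimize the empirical version $\hat W$ of this functional. Each example contributes a term that equals one exactly when a certain set of vertices $(j,z)$, possibly together with one of two terminals $\pm$, is not labeled uniformly. Minimizing $\hat W$ is therefore a minimum cut problem in a hypergraph. It is solved by one maximum flow computation \cite{Lawler}, in time polynomial in $n$, $N$ and $K$.

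\begin{theorem}\label{thm:cut}
Under these assumptions, every $\rho$-admissible sequence satisfies
\[
\E R(\hat f_N\circ q,P_N)\le2\M_{4\rho}+(N+1)\sqrt{K/n}.
\]
\end{theorem}

\begin{proof}
The map $q$ turns steps of size $\rho$ into steps of size at most $\rho'$. As in Theorem~\ref{thm:chain}, it follows that $R(f_N\circ q,P_N)\le W(f)$ for all $f$.

Each of the $N+1$ terms of $W$ is the probability of one of at most $4^K$ events. By Hoeffding's maximal inequality,
\[
\E\max_f\big(W(f)-\hat W(f)\big)\le(N+1)\sqrt{\frac{\log4^K}{2n}} .
\]
Hence $\E W(\hat f)\le\min W+(N+1)\sqrt{K/n}$.

Let $\M'_r$ be the minimax risk of the image of the instance under $q$. Theorem~\ref{thm:chain} gives $\min W\le2\M'_{3\rho'}$, so it remains to show that $\M'_{3\rho'}\le\M_{4\rho}$. By Theorem~\ref{thm:discrete}, there is a least favorable $3\rho'$-admissible sequence $(X'_0,\dots,X_N',Y)$ for the image instance. Conditionally on it, independently draw $X_0$ from $P_0(\,\cdot\mid q=X_0',Y)$ and $X_j$ from $\mu_j(\,\cdot\mid q=X_j')$ for $j\ge1$. This sequence has the original source and marginals, and its steps are at most $3\rho'+\rho/4=4\rho$. Its final Bayes risk is unchanged, because $Y$ and $X_N$ are independent given $q(X_N)$.
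\end{proof}

\section{Conclusion and outlook}

We have determined the smallest error that can be guaranteed on each instance of gradual domain adaptation under $\infty$-Wasserstein shifts. The answer comes from treating the shift as an adversarial flow with observed marginals. It is the infimum of a convex functional, and it can be approached and certified from samples. Under a speed gap, it is small exactly when a robust and slowly varying classifier exists.

Some questions lie outside these results. The value $\M$ is optimal when gradualness is all that is known, and further assumptions on the hidden labels can lower it, as Example~\ref{ex:gauss} illustrates. Theorem~\ref{thm:sgd} gives no rate that is uniform over instances, while the number $K$ in Theorem~\ref{thm:cut} can be exponential in the dimension. We have not determined the best constant in Theorem~\ref{thm:tv}. Finally, for shifts in the $p$-Wasserstein distance with $p<\infty$, we expect the total variation to be replaced by a Sobolev seminorm with the conjugate exponent, but we have not treated this case here.

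\appendix
\section{Minimax theorem}

We use the following special case of \cite[Thm.~2]{Fan}.

\begin{theorem}\label{thm:fan}
Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal A$ be a nonempty convex subset of a vector space. Let $\Lambda:\mathcal A\times\mathcal K\to\R$ be convex in the first argument, and concave and upper semicontinuous in the second. Then
\[
\inf_{\mathcal A}\max_{\mathcal K}\Lambda=\max_{\mathcal K}\inf_{\mathcal A}\Lambda .
\]
\end{theorem}

\section{Approximation of potentials}

\begin{lemma}\label{lem:dense}
The infimum of $J$ is the same over $\F$, over the compactly supported elements of $\F$, and over $\G^k$.
\end{lemma}

\begin{proof}
We have $|H_\phi-H_{\tilde\phi}|\le\max_y\slope{(\phi^y-\tilde\phi^y)}$, and $\Psi$ is Lipschitz. By dominated convergence, $J$ is continuous under bounded pointwise convergence of the potentials and their first derivatives. Multiplying $\phi\in\F$ by $\zeta(x/s)$, where $\zeta$ is a smooth cutoff equal to one near the origin, and letting $s\to\infty$ proves the first claim.

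A compactly supported potential extends to a compactly supported $C^1$ function on $\R^{1+d}$. Indeed, set $\phi(-t,x)=2\phi(0,x)-\phi(t,x)$, proceed likewise at $T$, and cut off in time. Now convolve with $\eps^{-d-1}\omega(\cdot/\eps)$, where $\omega$ is a real Schwartz function with integral one and compactly supported Fourier transform. The convolutions and their first derivatives converge uniformly as $\eps\to0$. They are square integrable and have compactly supported Fourier transforms. They therefore belong to $\G^k$, since $\G$ consists of the continuous $f\in L^2$ with $\int|\hat f(w)|^2e^{|w|_2^2/2}\,dw<\infty$.
\end{proof}

\end{document}
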